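# Approximate Controllability by State Feedback of Delayed Fractional Systems with Mixed Noise and Impulses: A Threshold at Hurst Parameter One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a Caputo system of order $q\in(1/2,1]$ with infinite delay and non-instantaneous impulses. It is driven by a state-dependent Wiener term and an additive fractional Brownian motion with Hurst parameter $H\in(1-q,1)$. We ask when a controller that observes only the state can approach every target determined by the noise acting on the system. The linear part is assumed analytic and approximately controllable, the nonlinearities bounded and Lipschitz, and the impulses contractive. The noise coefficients are autonomous, and the Wiener coefficient depends on a weighted average of the history. We obtain a necessary and sufficient condition, which changes at $H=1/2$. In particular, a scalar system can approach all functionals of two scalar noises for suitable coefficients if $H>1/2$, and never if $H\le1/2$. For a finite-dimensional model without delay or impulses, with $1/2<H<q$, reaching the terminal value of the Wiener process with mean-square error $\varepsilon$ requires energy of order at least $\varepsilon^{-2q/(2H-1)}$. This order is attained for an explicit class of coefficients.

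## 1. Introduction

Fractional evolution equations describe processes with memory, and their linear theory is well developed [2,3]. Non-instantaneous impulses, introduced by Hernández and O'Regan [4], model periods in which the evolution law is replaced by a prescribed rule.

The sum of a Wiener process and an independent fractional Brownian motion (fBm) was studied by Cheridito [5]. Its filtering theory was developed by Cai et al. [6], and Chong et al. [7] estimated the parameters of mixed processes. In these works, the observer cannot influence how the two noises are mixed.

Approximate controllability of a stochastic system usually means that every square-integrable functional of the noise can be approached by the terminal state. The control is allowed to depend on the noise itself. In this setting, Mahmudov [8] treated semilinear equations, while Goreac [9] and Lü and Wang [10] characterized controllability of finite-dimensional linear systems. Lü and Wang also constructed state feedbacks for the target zero. For partially observed systems, Bashirov and coauthors [11,12] studied weaker notions with deterministic targets.

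Hakkar et al. [1] studied approximate controllability for delayed impulsive fractional systems with a state-dependent Wiener term and an additive fBm. Their targets depend on both noises. Their control involves stochastic integrals over the future, so it cannot be computed from the observed state. This raises the following question: **can such targets be approached by a controller that sees only the state?** The difficulty is that the state reveals a single mixture of the two noises. We know of no earlier criterion for this problem.

We consider the system
$$
\begin{cases}
{}^cD^q_t z(t)=Pz(t)+Au(t)+F(t,z_t)+g(\bar z(t))\dot W(t)+\sigma\dot B(t), & t\in\bigcup_{i=0}^m(s_i,t_{i+1}],\\
z(t)=K_i(t,z_t), & t\in\bigcup_{i=1}^m(t_i,s_i],\\
z(t)=\phi(t), & t\le0,
\end{cases}\tag{1}
$$
where $0=s_0<t_1<s_1<\dots<s_m<t_{m+1}=T$ and $m\ge0$. The Caputo derivative restarts at each $s_i$, $W$ is a Wiener process, and $B$ is an independent fBm with Hurst parameter $H$. We write $z_t(\theta)=z(t+\theta)$ for $\theta\le0$, and
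$$
\bar z(t)=\int_{[0,\infty)}z(t-r)\,\mu(dr).
$$
The choice $\mu=\delta_0$ gives $\bar z=z$, and $\mu(dr)=e^{-6r}dr$ gives the memory term in the example of [1]. Compared with [1], the noise coefficients are autonomous, the Wiener coefficient has this particular form, and $\phi$ is deterministic.

Under the hypotheses of Section 3 and approximate controllability of the linear part, Theorem 2 answers the question. For finite-dimensional noises, its condition reads as follows.

- If $H\le1/2$, the map $(e,f)\mapsto g(x)e+\sigma f$ must be injective for some $x$.
- If $H>1/2$, some $g(x)$ must be injective, and no $v\ne0$ may have $\sigma v$ in the image of the unit ball under every $g(x)$.

Thus, for $H>1/2$, the two noises may act in exactly the same directions. The controller separates them by moving the state so that $g$ switches rapidly. Theorem 3 determines the energy this requires in a model case.

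Several ideas are borrowed. Rapid switching to reject slowly varying noise is the principle of Dicke's radiometer [13]. Using a control to acquire information is the dual effect [14]. Correcting a bounded nonlinearity on a short final interval follows Bashirov's approach (see [12]). Two of our lower bounds use the two-point method of statistics [15].

Section 2 collects preliminaries, and Section 3 treats the closed-loop equation. Section 4 proves the criterion, and Section 5 estimates the cost. Examples are given in Section 6 and conclusions in Section 7.

## 2. Preliminaries

Let $Z\neq\{0\}$, $U$, $Y_1$, $Y_2$ be real separable Hilbert spaces, and let $L_2(Y_j,Z)$ denote the Hilbert–Schmidt operators. The letters $c,C$ denote positive constants that may change from line to line.

A *driving pair* $(W,B)$ on a filtered probability space consists of a cylindrical $(\mathcal F_t)$-Wiener process $W$ on $Y_1$ and an adapted cylindrical fBm $B$ on $Y_2$ that is independent of $W$. Filtrations are always augmented. Noises with trace-class covariances are included by absorbing the square roots of the covariances into $g$ and $\sigma$. See [16] for the stochastic calculus.

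For step functions $f:[0,T]\to Y_2$, and for all $f\in L^2(0,T;Y_2)$ when $H>1/2$, we have [17]
$$
\mathbb E\Big|\int_0^T\langle f,dB\rangle\Big|^2=c_H\int_{\mathbb R}\|\hat f(\omega)\|^2|\omega|^{1-2H}d\omega,\qquad \hat f(\omega)=\int_0^Te^{-i\omega t}f(t)\,dt.\tag{2}
$$

**Lemma 1.** *Let $[a,b]\subset[0,T]$.*

*(i) If $H>1/2$, then $\mathbb E|\int_a^b\langle f,dB\rangle|^2\le2H(b-a)^{2H-1}\int_a^b\|f\|^2dt$.*

*(ii) If $H>1/2$ and $k:\mathbb R\to Y_2$ is bounded, measurable and $1$-periodic with mean zero, then*
$$
\mathbb E\Big|\int_a^b\langle k(Nt),dB(t)\rangle\Big|^2\le C\|k\|_\infty^2N^{1-2H},\qquad N\ge1.
$$

*(iii) If $H\le1/2$, then $B$ has the law of $c_0W^\circ+V$ on $[0,T]$. Here $c_0>0$, $W^\circ$ is a cylindrical Wiener process, and $V$ is an independent Gaussian process.*

**Proof.** Part (i) is standard; see [1, Lemma 1].

For (ii), remove from $[a,b]$ an end piece of length less than $1/N$, so that a whole number of periods remains. By (i), that piece contributes at most $C\|k\|_\infty^2N^{-2H}$. Let $f=k(N\cdot)$ on the remaining interval and $f=0$ elsewhere. Its compactly supported primitive $f_1$ satisfies $\|f_1\|_\infty\le\|k\|_\infty/N$. By Hölder's inequality, (2) is at most $C\|f_1\|_{L^2}^{2H-1}\|f\|_{L^2}^{3-2H}$, which gives (ii).

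For (iii), a scalar step function on $[0,T]$ satisfies $|\hat f|^2\le T\|f\|_{L^2}^2$. Hence $\int_{|\omega|>1/T}|\hat f|^2d\omega\ge(2\pi-2)\|f\|_{L^2}^2$. Since $1-2H\ge0$, (2) is at least $c_0^2\|f\|_{L^2}^2$ for some $c_0>0$. The covariance of a scalar fBm minus $c_0^2\min(s,t)$ is therefore positive semidefinite. Apply this to each coordinate. ∎

For $H>1/2$, an $\mathbb R^n$-valued fBm can be written as $B(t)=\int_0^t\mathscr K_H(t,r)\,dW^\circ(r)$, where $W^\circ$ is a Wiener process with the same filtration. Its Cameron–Martin space $\mathcal H$ consists of the functions $\psi(t)=\int_0^t\mathscr K_H(t,r)\vartheta(r)\,dr$ with $\vartheta\in L^2$, and $\|\psi\|_{\mathcal H}=\|\vartheta\|_{L^2}$. Moreover, $\psi|_{[0,t]}$ determines $\vartheta|_{[0,t]}$; see [18].

**Lemma 2.** *If $H>1/2$ and $\psi(t)=\int_0^tk(r)\,dr$, then*
$$
\|\psi\|_{\mathcal H}^2\le C\Big(\|k\|_{L^2}^2+\int_0^T\delta^{-2H}\int_0^{T-\delta}|k(t+\delta)-k(t)|^2dt\,d\delta\Big).
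$$

**Proof.** Denote the bracket by $\|k\|_*^2$. It is equivalent to the squared Sobolev norm of order $H-1/2$ on $(0,T)$. Extend $k$ to $\mathbb R$ with comparable Sobolev norm. Plancherel's theorem, the Cauchy–Schwarz inequality and (2) give
$$
\Big|\int_0^T\langle f,k\rangle dt\Big|^2\le C\|k\|_*^2\;\mathbb E\Big|\int_0^T\langle f,dB\rangle\Big|^2
$$
for all step functions $f$. The claim follows from the definition of the Cameron–Martin norm. ∎

**Lemma 3** (see [2,3])**.** *Let $P$ generate an analytic $C_0$-semigroup on $Z$, and let $0<q\le1$. There are operator families $T_q$ and $S_q$ with Laplace transforms $\lambda^{q-1}(\lambda^q-P)^{-1}$ and $(\lambda^q-P)^{-1}$. The family $T_q$ is strongly continuous, with $T_q(0)=\mathrm{Id}$. The family $S_q$ is analytic in operator norm on $(0,\infty)$, and*
$$
\|S_q(t)\|+t\|S_q'(t)\|\le Ct^{q-1},\qquad0<t\le T.
$$

Let $X$ be a $Z$-valued path with finite Hölder seminorm $[X]_\alpha$, where $\beta:=q+\alpha-1>0$. Integration by parts leads to the following definition of $\int_a^tS_q(t-r)\,dX(r)$:
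$$
J_aX(t)=S_q(t-a)(X(t)-X(a))-\int_a^tS_q'(t-r)(X(t)-X(r))\,dr.
$$
This function is continuous in $t$. For $a\le\tau\le t$, it satisfies
$$
\|J_aX(t)\|\le C[X]_\alpha(t-a)^\beta,\qquad J_aX(t)=J_a\big(X(\cdot\wedge\tau)\big)(t)+J_\tau X(t).\tag{3}
$$

## 3. Solvability Results

Let $\mathcal{PC}$ be the space of left-continuous paths $[0,T]\to Z$ that are continuous except possibly at $t_1,\dots,t_m$, where they have right limits. It carries the supremum norm. Paths are extended by $\phi$ to negative times. We use the following hypotheses.

**Hypothesis (H1).** We have $1/2<q\le1$ and $1-q<H<1$. The operator $P$ generates an analytic $C_0$-semigroup, $A:U\to Z$ is bounded and linear, and $\phi$ is deterministic, bounded and continuous.

**Hypothesis (H2).** The map $(t,z)\mapsto F(t,z_t)$ is bounded and Borel on $[0,T]\times\mathcal{PC}$, and
$$
\|F(t,z_t)-F(t,z'_t)\|\le L\sup_{0\le r\le t}\|z(r)-z'(r)\|.
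$$

**Hypothesis (H3).** The map $g:Z\to L_2(Y_1,Z)$ is bounded and Lipschitz, and $\sigma\in L_2(Y_2,Z)$. The measure $\mu$ is a finite signed measure on $[0,\infty)$ whose support contains $0$.

**Hypothesis (H4).** Each $K_i$ satisfies the Lipschitz condition in (H2) with a constant less than $1$. For each $z\in\mathcal{PC}$, the function $t\mapsto K_i(t,z_t)$ is uniformly continuous on $(t_i,s_i]$.

Put $I_i=[s_i,t_{i+1}]$ and $I=\bigcup_iI_i$, and fix $\alpha$ with $1-q<\alpha<\min(H,1/2)$. For an adapted process $z$ with paths in $\mathcal{PC}$, define the *mixture*
$$
X(t)=\int_0^t1_I(r)\big(g(\bar z(r))\,dW(r)+\sigma\,dB(r)\big).
$$
Since $g$ is bounded, the Burkholder–Davis–Gundy inequality and Kolmogorov's criterion give
$$
\mathbb E[X]_\alpha^p\le C_p\quad(1\le p<\infty),\qquad\text{with }C_p\text{ independent of }z.\tag{4}
$$

**Definition 1.** Let $u$ be an adapted control with paths in $L^2(0,T;U)$. An adapted process $z$ with paths in $\mathcal{PC}$ is a *mild solution* of (1) if $z(0)=\phi(0)$, $z(t)=K_i(t,z_t)$ on $(t_i,s_i]$, and
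$$
z(t)=T_q(t-s_i)z(s_i)+\int_{s_i}^tS_q(t-r)[Au(r)+F(r,z_r)]\,dr+J_{s_i}X(t),\qquad t\in I_i.\tag{5}
$$

The last term agrees with the usual stochastic convolution. To see this, integrate by parts on $[s_i,t-\eta]$ and let $\eta\downarrow0$.

**Definition 2.** A *feedback law* is a Borel map $\kappa:\mathcal{PC}\to L^2(0,T;U)$ such that $\kappa(z)|_{[0,t]}$ depends only on $z|_{[0,t]}$. The *closed loop* is (1) with $u=\kappa(z)$.

The law is *admissible* if there is a Borel map $\Psi$ such that, for every driving pair:

1. $\Psi(W,B)$ is a mild solution of the closed loop;
2. every adapted process solving the closed loop up to a stopping time agrees with $\Psi(W,B)$ up to that time.

The law is *sampled* if there is a finite partition $(\tau_k)$ of $[0,T]$ such that $\kappa(z)|_{(\tau_k,\tau_{k+1})}$ depends only on $z|_{[0,\tau_k]}$. A sampled law taking finitely many values is called *simple*.

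Admissibility only requires the closed loop to be well posed. We prove necessity for all admissible laws and sufficiency with simple laws.

**Theorem 1.** *Assume (H1)–(H4). Let $\kappa_0$ be sampled and let $\kappa_1:Z\to U$ be Lipschitz. Then the law $\kappa(z)(t)=\kappa_0(z)(t)+\kappa_1(z(t))$ is admissible. For a simple law, $\mathbb E\sup_{t\le T}\|z(t)\|^2<\infty$.*

**Proof.** We construct the solution on successive intervals. On $(t_i,s_i]$, (H4) gives a pathwise contraction. Its fixed point is bounded by $C(1+\sup_{t\le t_i}\|z(t)\|)$.

Let $[\tau,\tau+h]\subset I_i$ have no sampling time in its interior. By (3), equation (5) on this interval is
$$
z(t)=\zeta(t)+\int_\tau^tS_q(t-r)[A\kappa_1(z(r))+F(r,z_r)]\,dr+J_\tau X(t),
$$
where $\zeta$ is a known, continuous, $\mathcal F_\tau$-measurable function. By restricting to events in $\mathcal F_\tau$, we may assume that $\zeta$ and the past path are bounded.

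For two candidates $z,z'$ with the same past and for large $p$, the estimates used for (4) give $\mathbb E[X-X']_\alpha^p\le C\,\mathbb E\sup\|z-z'\|^p$. By (3), the right-hand side of the equation is Lipschitz on the adapted elements of $L^p(\Omega;C([\tau,\tau+h];Z))$, with constant $C(h^q+h^\beta)$. It is a contraction once $h$ is below a bound independent of the data. The same estimate, with integrands stopped, gives uniqueness up to stopping times.

On the canonical space, the solution is a Borel function $\Psi$ of the noises. The integrand $g(\bar z)$ is bounded and left-continuous, so its Itô integral is a limit of Riemann sums. Hence $\Psi(W,B)$ is a solution for every driving pair. The moment bound for simple laws follows from (3)–(5) and the bound on the impulse intervals. ∎

Let $\mathcal F^z_t$ be the completed $\sigma$-field generated by $z|_{[0,t]}$.

**Lemma 4.** *Assume (H1)–(H4), and let $z$ be the state under an admissible law. Then $X(t)$ is $\mathcal F_t^z$-measurable. For $s_i\le\tau\le t\le t_{i+1}$,*
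$$
z(t)=\zeta_\tau(t)+\int_\tau^tS_q(t-r)Au(r)\,dr+R_\tau(t),\qquad\mathbb E\sup_{\tau\le r\le t}\|R_\tau(r)\|^2\le C(t-\tau)^{2\beta}.\tag{6}
$$
*Here $C$ does not depend on the law. The function $\zeta_\tau$ is continuous, is $\mathcal F_\tau^z$-measurable, and does not depend on the control after $\tau$.*

**Proof.** Let $\mathcal I^{1-q}$ be the Riemann–Liouville integral starting at $s_i$, with $\mathcal I^0=\mathrm{Id}$. For $y\in D(P^*)$ and $t\in I_i$,
$$
\langle X(t)-X(s_i),y\rangle=\mathcal I^{1-q}\langle z-z(s_i),y\rangle(t)-\int_{s_i}^t\big(\langle z(r),P^*y\rangle+\langle Au(r)+F(r,z_r),y\rangle\big)dr.
$$
For smooth $X$, this follows from (5) by taking Laplace transforms. In general, keep the forcing $Au+F$ fixed, approximate $X$ in a Hölder norm of order $\alpha'\in(1-q,\alpha)$, and use (3). Since $D(P^*)$ is dense and $u=\kappa(z)$, the first claim follows.

Now set
$$
\zeta_\tau(t)=T_q(t-s_i)z(s_i)+\int_{s_i}^\tau S_q(t-r)[Au(r)+F(r,z_r)]\,dr+J_{s_i}\big(X(\cdot\wedge\tau)\big)(t).
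$$
Then $R_\tau(t)=\int_\tau^tS_q(t-r)F(r,z_r)\,dr+J_\tau X(t)$. The estimate follows from (3), (4) and the boundedness of $F$. ∎

## 4. Approximate Controllability

By an *increment* we mean a random variable
$$
\langle W(b)-W(a),e\rangle+\langle B(b)-B(a),f\rangle,\qquad[a,b]\subset I_i,\quad e\in Y_1,\quad f\in Y_2.
$$
Let $\mathcal G$ be the $\sigma$-field generated by the increments. If $m=0$, it is the full $\sigma$-field of $(W,B)$. If $m\ge1$, the noise on the impulse intervals never enters (1), and the states constructed in Theorem 1 are $\mathcal G$-measurable. The natural target space is therefore $L^2(\mathcal G;Z)$.

**Definition 3.** System (1) is *approximately controllable by feedback* if $\inf_\kappa\mathbb E\|z(T)-\xi\|^2=0$ for every $\xi\in L^2(\mathcal G;Z)$. The infimum is over admissible laws.

Throughout this section we assume (H1)–(H4) and the following condition.

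**[AC]** If $A^*S_q^*(t)y=0$ for all $t>0$, then $y=0$.

By duality and analyticity, [AC] is equivalent to approximate controllability of ${}^cD^q_tz=Pz+Au$ on one, and hence on every, time interval.

A family of operators $G_x:Y\to Z$, $x\in Z$, is called *asymptotically injective* if the following holds. For all $e_1,\dots,e_n\in Y$ and $\varepsilon>0$, there are $x,y_1,\dots,y_n\in Z$ with $\|G_x^*y_j-e_j\|\le\varepsilon$ for every $j$. When $\dim Y<\infty$, this means exactly that some $G_x$ is injective.

We consider three conditions.

**(C1)** The family $g(x)$ is asymptotically injective on $Y_1$.

**(C2)** If $v\in Y_2$ and $\sigma v\in\{g(x)w:\|w\|\le1\}$ for every $x\in Z$, then $v=0$.

**(C3)** The family $(e,f)\mapsto g(x)e+\sigma f$ is asymptotically injective on $Y_1\oplus Y_2$.

We first show that a feedback can make the Wiener coefficient follow a prescribed schedule.

**Lemma 5.** *For every $h>0$, the functions $\mu*S_q*Au$, with $u\in L^2(0,h;U)$, are dense in $L^2(0,h;Z)$ for convergence in measure. Here functions are extended by zero to negative times.*

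**Proof.** We have $\mu*S_q*Au=S_q*A(\mu*u)$. The map $u\mapsto\mu*u$ has dense range in $L^2(0,h;U)$. Indeed, after time reversal, each coordinate $v$ of a function orthogonal to its range satisfies $\mu*v=0$ on $(0,h)$. Titchmarsh's theorem [19, Theorem 4.3.3] states that the left endpoints of supports add under convolution. Since $0\in\operatorname{supp}\mu$, we get $v=0$. It therefore suffices to consider the functions $S_q*Au$.

There are closed nowhere dense sets $E\subset[0,h]$ with measure arbitrarily close to $h$. It is enough to prove density in $L^2(E;Z)$ for each such set. Let $f\in L^2(0,h;Z)$ vanish outside $E$ and be orthogonal to every $S_q*Au$. Then
$$
\int_t^hA^*S_q^*(r-t)f(r)\,dr=0\quad\text{for a.e. }t\in(0,h).
$$
For $b\in(0,h)\setminus E$, the function $t\mapsto\int_b^hA^*S_q^*(r-t)f(r)\,dr$ is analytic on $(-\infty,b)$. It vanishes just to the left of $b$, because $f=0$ near $b$. Thus it vanishes identically. Subtracting two such identities gives
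$$
\int_b^{b'}A^*S_q^*(r-t)f(r)\,dr=0,\qquad t<b<b',\quad b,b'\in(0,h)\setminus E.
$$
Let $t_0\in(0,h)$ be a Lebesgue point of $f$. Divide by $b'-b$, and let $b\uparrow t_0$ and $b'\downarrow t_0$ outside $E$. We obtain $A^*S_q^*(t_0-t)f(t_0)=0$ for all $t<t_0$. By [AC], $f(t_0)=0$. ∎

**Lemma 6.** *For every step function $x:I\to Z$ and every $\eta>0$, there is a simple law with*
$$
\mathbb E\int_I\|g(\bar z(t))-g(x(t))\|^2dt\le\eta.
$$

**Proof.** Divide each $I_i$ into intervals of length at most $h$, and put $u=0$ outside $I$. Suppose that the law is defined up to $\tau$, and let $[\tau,\tau']$ be the next interval. On it, (6) gives
$$
\bar z=\bar\zeta+\mu*S_q*Au+\mu*R_\tau,
$$
where the convolutions start at $\tau$ and
$$
\bar\zeta(t)=\int_{[0,t-\tau]}\zeta_\tau(t-r)\,\mu(dr)+\int_{(t-\tau,\infty)}z(t-r)\,\mu(dr).
$$
The function $\bar\zeta$ is $\mathcal F_\tau^z$-measurable.

Let $(u_n)$ be dense in $L^2(\tau,\tau';U)$. By Lemma 5, there is a first index $\nu$ such that
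$$
\int_\tau^{\tau'}1\wedge\|\bar\zeta+\mu*S_q*Au_\nu-x\|^2dt<h(\tau'-\tau).
$$
This index is almost surely a Borel function of $z|_{[0,\tau]}$. Choose $n_0$ with $\mathbb P(\nu>n_0)<h$. Use the control $u_\nu$ if $\nu\le n_0$, and $0$ otherwise.

This defines a simple law. Summing over the intervals and using (6), we obtain $\mathbb E\int_I1\wedge\|\bar z-x\|^2dt\le C(h+h^{2\beta})$. Since $g$ is bounded and Lipschitz, it remains to take $h$ small. ∎

**Lemma 7.** *Assume (C2). For every $f\in Y_2$ and $\eta>0$, there are finitely many $x_l,y_l\in Z$ and weights $p_l>0$, with $\sum_lp_l=1$, such that*
$$
\|g(x_l)^*y_l\|\le\eta,\qquad\Big\|\sum_lp_l\sigma^*y_l-f\Big\|\le\eta.
$$

**Proof.** The set $D=\{\sigma^*y:\|g(x)^*y\|\le1\text{ for some }x\}$ is symmetric. Let $v$ belong to its polar. By homogeneity, $|\langle\sigma v,y\rangle|\le\|g(x)^*y\|$ for all $x,y$. For each $x$, the functional $g(x)^*y\mapsto\langle\sigma v,y\rangle$ is thus well defined and has norm at most $1$. The Riesz theorem gives $\sigma v=g(x)w$ with $\|w\|\le1$. By (C2), $v=0$.

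By the bipolar theorem, the convex hull of $D$ is dense in $Y_2$. Approximate $f/\eta$ within distance $1$ and multiply by $\eta$. ∎

Next we reduce control to estimation. For a finite vector $\Theta$ of increments and an admissible law $\kappa$, put
$$
\operatorname{err}(\Theta,\kappa)=\mathbb E\big|\Theta-\mathbb E[\Theta\mid\mathcal F_T^z]\big|^2.
$$

**Lemma 8.** *(i) If (1) is approximately controllable by feedback, then, for every $\Theta$, the infimum of $\operatorname{err}(\Theta,\kappa)$ over admissible laws is zero.*

*(ii) If, for every $\Theta$, the infimum over simple laws is zero, then every $\xi\in L^2(\mathcal G;Z)$ can be approached using simple laws.*

**Proof.** (i) Let $\Theta$ have $n$ components. Take a Borel isomorphism $\iota:\mathbb R^n\to[0,1]$ and a unit vector $y\in Z$. Since $\Theta$ is a Borel function of $\iota(\Theta)$, it is an $L^2$-limit of variables $\varphi(\iota(\Theta))$ with $\varphi$ bounded and Lipschitz. Steering towards $\xi=\iota(\Theta)y$ makes $\varphi(\langle z(T),y\rangle)$ arbitrarily close to $\varphi(\iota(\Theta))$ in $L^2$.

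(ii) By density, we may take $\xi=\varphi(\Theta)$ with $\varphi:\mathbb R^n\to Z$ bounded and Lipschitz. Given $\varepsilon>0$, choose a simple law for which $\varphi(\mathbb E[\Theta\mid\mathcal F_T^z])$ is within $\varepsilon$ of $\xi$ in $L^2$.

The state is left-continuous at $T$, so $\mathcal F_T^z=\bigvee_{\tau<T}\mathcal F_\tau^z$. By martingale convergence, there is $\tau\in(s_m,T)$ with $(T-\tau)^\beta\le\varepsilon$ such that $\xi'=\varphi(\mathbb E[\Theta\mid\mathcal F_\tau^z])$ is within $2\varepsilon$ of $\xi$. Keep the law up to $\tau$.

The variable $\xi'-\zeta_\tau(T)$ belongs to $L^2(\mathcal F_\tau^z;Z)$. By [AC], the vectors $\int_\tau^TS_q(T-r)Au(r)\,dr$ are dense in $Z$. Hence $\xi'-\zeta_\tau(T)$ is within $\varepsilon$ of an $\mathcal F_\tau^z$-measurable variable taking finitely many such values. Use the corresponding controls on $(\tau,T]$. The new law is simple, and (6) gives $\|z(T)-\xi\|_{L^2}\le C\varepsilon$. ∎

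**Theorem 2.** *Assume (H1)–(H4) and [AC].*

*(a) If $H>1/2$, system (1) is approximately controllable by feedback if and only if (C1) and (C2) hold.*

*(b) If $H\le1/2$, system (1) is approximately controllable by feedback if and only if (C3) holds.*

*In both cases, when the condition holds, simple laws suffice.*

**Proof.** We apply Lemma 8 in four steps.

*Step 1. Condition (C3) is sufficient.* Let the components of $\Theta$ have data $[a_j,b_j]$, $e_j$, $f_j$. Given $\varepsilon>0$, choose $x$ and $y_j$ with $\|g(x)^*y_j-e_j\|\le\varepsilon$ and $\|\sigma^*y_j-f_j\|\le\varepsilon$. By Lemma 4, $\langle y_j,X(b_j)-X(a_j)\rangle$ is $\mathcal F_T^z$-measurable. It differs from $\Theta_j$ by
$$
\int_{a_j}^{b_j}\langle g(\bar z)^*y_j-e_j,dW\rangle+\langle\sigma^*y_j-f_j,B(b_j)-B(a_j)\rangle.
$$
Lemma 6, applied to the constant function $x$, makes the second moment of this difference at most $C\varepsilon^2$.

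*Step 2. Conditions (C1) and (C2) are sufficient if $H>1/2$.* We use a small fraction of each short period to measure $B$, and the rest to measure $W$.

By linearity, we may assume that each component of $\Theta$ has the form $\langle W(b)-W(a),e_j\rangle$ or $\langle B(b)-B(a),f_k\rangle$. Fix $\varepsilon>0$. By (C1), choose $x_0$ and $y_j$ with $\|g(x_0)^*y_j-e_j\|\le\varepsilon$. Add the vectors $\sigma^*y_j$ to the list of the $f_k$, and denote the enlarged list by $f_1,\dots,f_n$. Choose $\delta\in(0,1/n)$ such that
$$
n\delta\big(\|g\|_\infty\|y_j\|+\|e_j\|\big)^2\le\varepsilon^2\quad\text{for all }j.
$$
Apply Lemma 7 to each $f_k$ with $\eta=\varepsilon\sqrt\delta$, obtaining $x_{kl}$, $y_{kl}$ and $p_{kl}$.

Take disjoint intervals $E_{kl}\subset[0,1)$ of lengths $\delta p_{kl}$. Define $1$-periodic step functions by
$$
x(\theta)=\begin{cases}x_{kl},&\theta\in E_{kl},\\x_0,&\text{elsewhere in }[0,1),\end{cases}\qquad\ell_k(\theta)=\delta^{-1}\sum_l1_{E_{kl}}(\theta)\,y_{kl}.
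$$
With $\tilde f_k=\int_0^1\sigma^*\ell_k\,d\theta$, these choices give
$$
\int_0^1\|g(x)^*\ell_k\|^2d\theta\le\varepsilon^2,\qquad\|\tilde f_k-f_k\|\le\varepsilon,\qquad\int_0^1\|g(x)^*y_j-e_j\|^2d\theta\le2\varepsilon^2.\tag{7}
$$

We estimate $\langle B(b)-B(a),f_k\rangle$ by
$$
\hat B_k=\int_a^b\langle\ell_k(Nt),dX(t)\rangle.
$$
This is a finite sum of differences of values of $X$, so it is $\mathcal F_T^z$-measurable. Its error is
$$
\int_a^b\langle g(\bar z(t))^*\ell_k(Nt),dW\rangle+\int_a^b\langle\sigma^*\ell_k(Nt)-\tilde f_k,dB\rangle+\langle\tilde f_k-f_k,B(b)-B(a)\rangle.\tag{8}
$$
The middle term does not depend on the law. By Lemma 1(ii), we can fix $N\ge1$ so that its second moment is at most $\varepsilon^2$ for all $k,a,b$. This is where $H>1/2$ is used.

Let $M$ bound all $\|\ell_k\|_\infty$ and $\|y_j\|$. Lemma 6 gives a simple law with
$$
M^2\,\mathbb E\int_I\|g(\bar z(t))-g(x(Nt))\|^2dt\le\varepsilon^2.\tag{9}
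$$
By (7), (9) and the Itô isometry, the second moment of (8) is at most $C\varepsilon^2$, where $C$ depends only on $T$ and $H$.

Finally, let $f_k=\sigma^*y_j$, and estimate $\langle W(b)-W(a),e_j\rangle$ by $\langle y_j,X(b)-X(a)\rangle-\hat B_k$. The error equals $\int_a^b\langle g(\bar z)^*y_j-e_j,dW\rangle$ minus (8). By (7) and (9), its second moment is also at most $C\varepsilon^2$.

*Step 3. Condition (C1) is necessary, and (C3) is necessary if $H\le1/2$.* We reflect the part of the noise that does not enter the state. The two claims use the following notation.

- For (C1), put $\mathbf W=W$, $G_x=g(x)$ and $V=B$.
- For (C3), realize $B=c_0W^\circ+V$ as in Lemma 1(iii), with $W,W^\circ,V$ independent. Put $\mathbf W=(W,W^\circ)$ and $G_x(e,f)=g(x)e+c_0\sigma f$.

Let $\mathcal F_t$ be generated by the whole path of $V$ and by $\mathbf W|_{[0,t]}$. Let $\Pi_x$ be the orthogonal projection onto $\ker G_x$. It is the strong limit of $(\mathrm{Id}+nG_x^*G_x)^{-1}$, so it is strongly measurable in $x$.

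Fix an admissible law, let $z=\Psi(W,B)$, and set
$$
\mathbf W'(t)=\int_0^t\big(\mathrm{Id}-2\Pi_{\bar z(r)}\big)\,d\mathbf W(r).
$$
The integrand is an orthogonal operator. By Lévy's theorem, $\mathbf W'$ is a cylindrical $(\mathcal F_t)$-Wiener process, and so it is independent of $V$. Hence $\mathbf W'$ and $V$ define a new driving pair $(W',B')$.

Since $G_x\Pi_x=0$, the mixture $X$ is unchanged. Thus $z$ also solves the closed loop driven by $(W',B')$, and $z=\Psi(W',B')$. Let $\Theta'$ be the vector of increments of $(W',B')$ corresponding to $\Theta$. Then $(z,\Theta')$ and $(z,\Theta)$ have the same law, and the triangle inequality gives
$$
\mathbb E|\Theta-\Theta'|^2\le4\operatorname{err}(\Theta,\kappa).\tag{10}
$$

For (C1), take $\Theta_j=\langle W(t_1),e_j\rangle$ and $\mathbf e_j=e_j$. For (C3), take $\Theta_j=\langle W(t_1),e_j\rangle+\langle B(t_1),f_j\rangle$ and $\mathbf e_j=(e_j,c_0f_j)$. In both cases, $\Theta_j-\Theta'_j=2\int_0^{t_1}\langle\Pi_{\bar z}\mathbf e_j,d\mathbf W\rangle$. Hence (10) becomes
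$$
\mathbb E\int_0^{t_1}\sum_j\|\Pi_{\bar z(t)}\mathbf e_j\|^2dt\le\operatorname{err}(\Theta,\kappa).
$$
By Lemma 8(i), controllability forces $\inf_x\sum_j\|\Pi_x\mathbf e_j\|^2=0$. Now $\|\Pi_x\mathbf e_j\|$ is the distance from $\mathbf e_j$ to the range of $G_x^*$. This gives (C1) in the first case. In the second case, $G_x^*y=(g(x)^*y,c_0\sigma^*y)$, and we obtain (C3).

*Step 4. Condition (C2) is necessary if $H>1/2$.* Suppose that $v\ne0$ violates (C2). Let
$$
w(x)=\lim_{n\to\infty}g(x)^*\big(g(x)g(x)^*+n^{-1}\big)^{-1}\sigma v
$$
be the solution of $g(x)w=\sigma v$ with least norm. It is Borel in $x$, and $\|w(x)\|\le1$.

Use the filtration generated by $W$ with the whole path of $B$ included at time $0$. For an admissible law with state $z=\Psi(W,B)$, put
$$
B'(t)=B(t)+tv,\qquad W'(t)=W(t)-\int_0^tw(\bar z(r))\,dr.
$$
Again, the mixture is unchanged.

By Lemma 2, $t\mapsto t$ is a Cameron–Martin function. Hence there is a positive, square-integrable, $\mathcal F_0$-measurable density $D_1$, not depending on the law, under which $B'$ is an fBm. Let $D_2$ be the stochastic exponential of $\int\langle w(\bar z),dW\rangle$ at time $T$. By Girsanov's theorem, $(W',B')$ is a driving pair under $\mathbb Q=D_1D_2\,\mathbb P$. Therefore $z=\Psi(W',B')$. Moreover,
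$$
\mathbb E(D_1D_2)^2\le e^T\,\mathbb ED_1^2=:C_1.
$$

Let $\Theta=\langle B(t_1),v\rangle$ and $d=t_1\|v\|^2$, so that $\Theta'=\Theta+d$. Let $\hat\Theta$ be any Borel function of $z$, and put $\mathsf p=\mathbb P(|\hat\Theta-\Theta|\ge d/2)$. The law of $(z,\Theta')$ under $\mathbb Q$ is that of $(z,\Theta)$ under $\mathbb P$. Hence
$$
1-\mathsf p=\mathbb Q(|\hat\Theta-\Theta'|<d/2)\le\mathbb Q(|\hat\Theta-\Theta|\ge d/2)\le\sqrt{C_1\mathsf p}.
$$
Thus $\mathsf p$, and with it $\operatorname{err}(\Theta,\kappa)$, has a positive lower bound that does not depend on $\kappa$. By Lemma 8(i), the system is not approximately controllable by feedback. ∎

**Corollary 1.** *Assume (H1)–(H4) and [AC], with $Z=Y_1=Y_2=\mathbb R$. System (1) is approximately controllable by feedback if and only if*
$$
H>\tfrac12,\qquad\sigma\ne0,\qquad g\not\equiv0,\qquad\inf_x|g(x)|=0.
$$

**Proof.** No linear map $\mathbb R^2\to\mathbb R$ is injective, so (C3) fails. Condition (C1) means $g\not\equiv0$. Condition (C2) means that $|\sigma v|\le\inf|g|$ implies $v=0$. ∎

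**Remark 1.** If the controller sees $W$ and $B$, the proof of Lemma 8(ii) applies with the filtration of the noises. It then gives approximate controllability without any of (C1)–(C3). These conditions therefore describe exactly what is lost by observing only the state.

## 5. Cost of the Control

We now measure the energy needed to separate the noises. Consider the special case
$$
{}^cD_t^qz=u+g(z)\dot W+\dot B,\qquad z(0)=0,\qquad t\in(0,T],\tag{11}
$$
where $Z=U=Y_1=Y_2=\mathbb R^n$ and $g$ is bounded and Lipschitz. Define
$$
\mathcal C(\varepsilon)=\inf\Big\{\mathbb E\int_0^T|u|^2dt:\ u=\kappa(z),\ \kappa\text{ admissible},\ \mathbb E|z(T)-W(T)|^2\le\varepsilon\Big\},
$$
with $\inf\emptyset=\infty$.

**Theorem 3.** *Let $1/2<H<q\le1$.*

*(a) For every bounded Lipschitz $g$, there is $c>0$ such that $\mathcal C(\varepsilon)\ge c\,\varepsilon^{-2q/(2H-1)}$ for all small $\varepsilon$.*

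*(b) Suppose also that there is a $1$-periodic Lipschitz curve $x$ in $\mathbb R^n$, with $x(0)=0$, such that each $g(x(\theta))$ is invertible and $\int_0^1g(x(\theta))^{-1}d\theta=0$. Then $\mathcal C(\varepsilon)\le C\varepsilon^{-2q/(2H-1)}$ for all small $\varepsilon$.*

**Proof.** In Steps 1 and 2, fix an admissible law with finite energy $\mathcal E$ and mean-square error at most $\varepsilon$.

*Step 1. The energy limits the oscillation of $g(z)$.* Here $S_q(t)=t^{q-1}/\Gamma(q)$ for $t>0$, and we put $S_q(t)=0$ for $t\le0$. By scaling,
$$
\|S_q(\cdot+\delta)-S_q\|_{L^1(\mathbb R)}\le C\delta^q,\qquad\|S_q(\cdot+\delta)-S_q\|_{L^2(\mathbb R)}^2\le C\delta^{2q-1}.
$$
Fix a unit vector $e$ and put $k(t)=g(z(t))e$. Apply Young's inequality to the control term of $z$, and the Itô isometry and Lemma 1(i) to its noise terms. Since $g$ is bounded and Lipschitz, we obtain
$$
\mathbb E\int_0^{T-\delta}|k(t+\delta)-k(t)|^2dt\le C\min(1,\delta^{2q}\mathcal E)+C\delta^{2q-1}.
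$$
Because $H<q$, Lemma 2 shows that $\psi(t)=\int_0^tk\,dr$ belongs to $\mathcal H$ almost surely. Write $\psi(t)=\int_0^t\mathscr K_H(t,r)\vartheta(r)\,dr$ with $\vartheta$ adapted. The same lemma gives
$$
\Lambda:=\mathbb E\int_0^T(1+|\vartheta|^2)\,dt\le C\big(1+\mathcal E^{(2H-1)/(2q)}\big).\tag{12}
$$

*Step 2. The lower bound.* We work in the filtration of $(W,W^\circ)$, where $B(t)=\int_0^t\mathscr K_H(t,r)\,dW^\circ(r)$. Let $\tau^*$ be the first time at which $\int_0^t(1+|\vartheta|^2)\,dr$ reaches $8\Lambda$, or $T$ if there is no such time. Then $\mathbb P(\tau^*<T)\le1/8$. With $a=(200\Lambda)^{-1/2}$, set
$$
W'(t)=W(t)+a(t\wedge\tau^*)e,\qquad B'(t)=B(t)-a\int_0^{t\wedge\tau^*}\mathscr K_H(t,r)\vartheta(r)\,dr.
$$
By Girsanov's theorem for $(W,W^\circ)$, this is a driving pair under an equivalent measure $\mathbb Q=D\,\mathbb P$ with $\mathbb ED^2\le e^{8a^2\Lambda}=e^{1/25}$. On any event, $\mathbb P$ and $\mathbb Q$ therefore differ by at most $\frac12(e^{1/25}-1)^{1/2}<1/8$.

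Up to $\tau^*$ we have $B'=B-a\psi$, so $g(z)\,dW'+dB'=g(z)\,dW+dB$. Hence $z'=\Psi(W',B')$ agrees with $z$ up to $\tau^*$. On $\{\tau^*=T\}$, at least one of the events
$$
\Omega_1=\{|z(T)-W(T)|\ge aT/2\},\qquad\Omega_2=\{|z'(T)-W'(T)|\ge aT/2\}
$$
must occur. Since $\mathbb Q(\Omega_2)=\mathbb P(\Omega_1)$, we get $7/8\le2\mathbb P(\Omega_1)+1/8$. Thus
$$
\varepsilon\ge\frac38\cdot\frac{a^2T^2}4=\frac c\Lambda.
$$
Together with (12), this proves (a).

*Step 3. The upper bound.* Let $\varepsilon<\min(1,T)$, and put
$$
N=\varepsilon^{-1/(2H-1)},\qquad\lambda=\varepsilon^{-q/(2q-1)},\qquad T'=T-\varepsilon,\qquad\ell(\theta)=g(x(\theta))^{-1}.
$$
Define $\hat W=\int_0^{T'}\ell(Nt)\,dX(t)$. Let $\rho(t)=x(Nt)$ on $[0,T']$, and extend $\rho$ affinely to $[T',T]$ with $\rho(T)=\hat W$. Use the control
$$
u={}^cD_t^q\rho-\lambda(z-\rho).
$$
On $[0,T']$, the path $\rho$ is deterministic. By Lemma 4, $\hat W$ is then a Borel function of $z|_{[0,T']}$. So this law is admissible by Theorem 1.

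Solving the linear equation for $z-\rho$ gives $(z-\rho)(t)=\int_0^tS^\lambda(t-r)\,dX(r)$, where $S^\lambda$ has Laplace transform $(s^q+\lambda)^{-1}$. By Plancherel's theorem,
$$
\int_0^\infty|S^\lambda|^2dt=\frac1{2\pi}\int_{\mathbb R}\frac{d\omega}{|(i\omega)^q+\lambda|^2}=C\lambda^{1/q-2}=C\varepsilon.
$$
The Itô isometry and Lemma 1(i) give $\sup_t\mathbb E|z(t)-\rho(t)|^2\le C\varepsilon$. Next,
$$
\hat W-W(T')=\int_0^{T'}\ell(Nt)\big[g(z(t))-g(\rho(t))\big]dW+\int_0^{T'}\ell(Nt)\,dB.
$$
By Lemma 1(ii), the second moment of this difference is at most $C(\varepsilon+N^{1-2H})\le C\varepsilon$. Consequently, $\mathbb E|z(T)-W(T)|^2\le C\varepsilon$.

It remains to bound the energy. Reflect $\rho$ about $T$ and extend it by zero outside $[0,2T]$. Since $\rho(0)=0$, the extension is Lipschitz. Plancherel's theorem and Hölder's inequality give
$$
\|{}^cD_t^q\rho\|_{L^2(0,T)}^2\le C\|\rho\|_{L^2}^{2-2q}\|\rho'\|_{L^2}^{2q}\le C(1+|\hat W|^2)(N^{2q}+\varepsilon^{-q}).
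$$
Since $\lambda^2\varepsilon=\varepsilon^{-1/(2q-1)}$, we obtain
$$
\mathbb E\int_0^T|u|^2dt\le C\big(\varepsilon^{-2q/(2H-1)}+\varepsilon^{-q}+\varepsilon^{-1/(2q-1)}\big).
$$
The first term dominates, because $q\le1/(2q-1)<2q/(2H-1)$. Rescaling $\varepsilon$ by a constant proves (b). ∎

**Remark 2.** A controller that sees $W$ can repeat Step 3 with $\rho=0$ on $[0,T']$ and $\hat W=W(T')$. Its energy is $O(\varepsilon^{-1/(2q-1)})$, with an exponent independent of $H$. The exponent in Theorem 3 is strictly larger and tends to infinity as $H\downarrow1/2$.

## 6. Examples

**Example 1.** We take a version of the example in [1] with bounded nonlinearities and a localized control. Let $Z=U=Y_1=Y_2=L^2(0,\pi)$, and let $P$ be the Dirichlet Laplacian. Let $A$ be multiplication by the indicator of a nonempty open set $\mathcal O\subset(0,\pi)$. Put $\mu(dr)=e^{-6r}dr$ and
$$
F(t,z_t)=\sin\Big(\int_{-\infty}^0e^{4\theta}z(t+\theta)\,d\theta\Big),\qquad K_i(t,z_t)=\int_{-\infty}^0G_i(\theta)z(t+\theta)\,d\theta,
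$$
$$
g(x)=\gamma\Big(\int_0^\pi x(s)\,ds\Big)Q^{1/2},\qquad\sigma=Q^{1/2}.
$$
Here the sine acts pointwise, $\|G_i\|_{L^1}<1$, and $\gamma:\mathbb R\to\mathbb R$ is bounded and Lipschitz. The operator $Q$ is positive, injective and of trace class. With $q$, $H$ and $\phi$ as in (H1), hypotheses (H1)–(H4) hold.

To check [AC], let $w_n(s)=\sqrt{2/\pi}\sin(ns)$. If $A^*S_q^*(t)y=0$ for all $t>0$, then
$$
\sum_n(\lambda^q+n^2)^{-1}\langle y,w_n\rangle w_n=0\quad\text{on }\mathcal O
$$
for large $\lambda$. Continue analytically in $\lambda^q$ and take residues. Each $\langle y,w_n\rangle w_n$ vanishes on $\mathcal O$, so $y=0$.

Since $Q^{1/2}$ is injective with dense range, (C1) means $\gamma\not\equiv0$, and (C2) means $\inf|\gamma|=0$. Condition (C3) fails. Indeed, for a unit vector $e$, the vector $(e,-\gamma e)$ lies in the kernel of the joint operator. So $(e,0)$ is at distance at least $(1+\|\gamma\|_\infty^2)^{-1/2}$ from the range of its adjoint.

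By Theorem 2, the system with $\gamma(s)=\sin s$ is approximately controllable by feedback exactly when $H>1/2$. With $\gamma(s)=2+\sin s$, it is not approximately controllable by feedback for any $H\in(1-q,1)$.

**Example 2.** In (11), take $n=2$ and $g(x)=\cos(x_2)\,\mathrm{Rot}(x_1)$, where $\mathrm{Rot}(s)$ is rotation through the angle $s$. Since $g(0)=\mathrm{Id}$ and $g(0,\pi/2)=0$, conditions (C1) and (C2) hold. The curve $x(\theta)=(4\pi\operatorname{dist}(\theta,\mathbb Z),0)$ satisfies the assumption of Theorem 3(b). Thus, for $1/2<H<q\le1$, the system is approximately controllable by feedback and
$$
\mathcal C(\varepsilon)\asymp\varepsilon^{-2q/(2H-1)}\qquad(\varepsilon\downarrow0).
$$

## 7. Conclusions

Under (H1)–(H4) and [AC], we have characterized approximate controllability of system (1) by state feedback. The criterion involves only $g$, $\sigma$ and whether $H>1/2$. For $H\le1/2$, the two noises must be distinguishable by the directions in which they act. For $H>1/2$, the controller can also distinguish them by switching the Wiener coefficient rapidly. For model (11) with $1/2<H<q$ and target $W(T)$, we proved a lower bound on the energy and showed that its exponent is attained.

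We have not determined the cost for $H\ge q$, or its exact order for scalar systems. It would also be useful to extend the criterion to unbounded or time-dependent noise coefficients.
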